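\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\def\grad{\operatorname{grad}}
\def\Hess{\operatorname{Hess}}
\def\conv{\operatorname{conv}}

\title{Lower semicontinuity of the enlargement of monotone vector fields\\ characterizes flat Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the Hadamard manifolds in which the $\epsilon$-enlargement of every maximal monotone vector field with full domain is lower semicontinuous. Although this property has been claimed in general, it holds only in Euclidean spaces. In every other Hadamard manifold, the extragradient-type algorithm based on it stalls away from the solution set of some convex minimization problem. Lower semicontinuity survives for strictly monotone fields. If $\epsilon$ is replaced by a concave function of the distance, it is recovered for all fields exactly when that function grows linearly. In hyperbolic space the points of discontinuity can be dense, but they always lie on countably many Lipschitz hypersurfaces.\\

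\noindent
{\bf Keywords:} $\epsilon$-enlargement; lower semicontinuity; Hadamard manifolds; extragradient algorithm; Busemann functions.
\end{abstract}

\section{Introduction}

A point-to-set maximal monotone operator is usually not lower semicontinuous, so a line search guided by its value at one point may be stopped by a nearby jump. In a linear space the classical remedy is to enlarge the operator. The $\epsilon$-subdifferential of a finite convex function is continuous by a theorem of Asplund and Rockafellar \cite{AR}. The $\epsilon$-enlargement of a maximal monotone operator, introduced in \cite{BIS}, is likewise continuous in the interior of the domain; see \cite{BS,IL}. Iusem and Lucambio P\'erez \cite{IL} used this fact to obtain a convergent extragradient method for point-to-set variational inequalities.

Variational inequalities on manifolds go back to N\'emeth \cite{Nemeth} and, in the multivalued case, to works such as \cite{LiYao}; for extragradient methods with single-valued fields see \cite{FLN,TH}. Batista, Bento and Ferreira defined the $\epsilon$-enlargement $X^\epsilon$ of a monotone vector field $X$ in \cite{BBF16}, and it has served in the analysis of inexact proximal methods \cite{BBF16,BFP}. In \cite[Theorem~2.1]{BBF} the same authors state that $X^\epsilon$ is lower semicontinuous in every Hadamard manifold. From this they deduce the convergence of a Riemannian version of the method of \cite{IL}, provided that half-spaces are convex \cite[Theorem~3.1]{BBF}. Other properties borrowed from linear spaces are known to restrict the geometry. For instance, the functions $\langle v,\exp_y^{-1}(\cdot)\rangle$ are all affine only in the flat case \cite{KLLN}, and half-spaces need not be convex in $\mathbb H^2\times\mathbb R$; see \cite{Chaipunya}. To our knowledge, the continuity of $X^\epsilon$ has not been examined from this point of view.

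Our purpose is to answer the following question: {\it in which Hadamard manifolds does enlarging a monotone vector field make it continuous?} We prove that this happens for all fields only in the flat case. In any other Hadamard manifold, each point is a point of discontinuity of $X^\epsilon$ for the gradient $X$ of some smooth convex function. Moreover, in each such manifold the algorithm of \cite{BBF} fails on a convex minimization problem, whatever choices are made during its execution. In particular, both theorems of \cite{BBF} quoted above are false already in the hyperbolic plane, where half-spaces are convex.

We also establish what is true in their place. A discontinuity can occur only at the origin of a balanced family of rays along which $X$ has constant tangential component. If $\epsilon$ is replaced by a concave function of the distance, then linear growth of this function is necessary and sufficient to restore lower semicontinuity in a non-flat manifold and, when half-spaces are convex, to restore convergence. In hyperbolic space we show that every maximal monotone operator on $\mathbb R^{n-1}$ with full domain produces a field with $X^\epsilon=X$, and we bound sharply the dimension of the set of discontinuities of $X^\epsilon$.

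Section~\ref{sec:not} fixes the notation and proves a lemma on Busemann functions. Section~\ref{sec:enl} contains the characterization of lower semicontinuity, Section~\ref{sec:hyp} treats hyperbolic space, and Section~\ref{sec:alg} deals with the algorithm. Section~\ref{sec:con} collects some final comments.

\subsection{Notation and terminology}\label{sec:not}

The geometric facts recalled here without proof can be found in \cite{BO,BH,Sakai}. Throughout, $M$ is a Hadamard manifold of finite dimension $n$, with distance $d$ and with parallel transport $P_{pq}$ along the geodesic from $p$ to $q$. We call $M$ {\it flat} if it is isometric to $\mathbb R^n$. {\it Rays} and {\it lines} are unit speed geodesics defined on $[0,\infty)$ and on $\mathbb R$, respectively. Each map $\exp_p^{-1}:M\to T_pM$ is $1$-Lipschitz, and
\begin{equation}\label{eq:cos}
\langle \exp_p^{-1}x,\exp_p^{-1}z\rangle+\langle \exp_z^{-1}x,\exp_z^{-1}p\rangle\ge d^2(p,z),\qquad p,x,z\in M.
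\end{equation}
The projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ is nonexpansive, and $z=P_\Omega(x)$ satisfies
\begin{equation}\label{eq:proj}
\langle \exp_z^{-1}x,\exp_z^{-1}q\rangle\le0,\qquad d^2(z,q)\le d^2(x,q)-d^2(x,z),\qquad q\in\Omega.
\end{equation}

For $u\in T_pM$ and $v\in T_qM$ we write
\[
[u,v]:=\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle=-\langle P_{pq}u-v,\exp_q^{-1}p\rangle .
\]
Thus, if $\gamma$ is a unit speed geodesic, $u\in T_{\gamma(s)}M$ and $v\in T_{\gamma(t)}M$, then
\begin{equation}\label{eq:ray}
[u,v]=(t-s)\big(\langle u,\gamma'(s)\rangle-\langle v,\gamma'(t)\rangle\big).
\end{equation}
A multivalued vector field $X:M\rightrightarrows TM$ with nonempty values is {\it monotone} if $[u,v]\le0$ whenever $u\in X(p)$ and $v\in X(q)$. It is {\it strictly monotone} if the inequality is strict for $p\neq q$. It is {\it maximal monotone} if it is monotone and $X(p)$ contains each $u\in T_pM$ such that $[u,v]\le 0$ for all $q\in M$ and $v\in X(q)$. We denote by $\mathcal M(M)$ the class of maximal monotone vector fields with domain $M$. These fields are locally bounded \cite[Lemma~3.6]{LLM}. For a convex function $f:M\to\mathbb R$ and $\epsilon\geq 0$, put
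\[
\partial_\epsilon f(p):=\{u\in T_pM~:~f(q)\ge f(p)+\langle u,\exp_p^{-1}q\rangle-\epsilon,~q\in M\}.
\]
The subdifferential $\partial f:=\partial_0f$ belongs to $\mathcal M(M)$ by \cite[Theorem~5.1]{LLM}.

Let $c$ be a line. The function $\rho:=d(\cdot,c(\mathbb R))$ is convex and $1$-Lipschitz. Its square is smooth, because the normal exponential map of $c$ is a diffeomorphism. The {\it Busemann functions}
\[
b_\pm(x):=\lim_{t\to\infty}\big(d(x,c(\pm t))-t\big)
\]
are convex and have gradients of norm one. The rays $\gamma_x^\pm(t):=\exp_x(-t\grad b_\pm(x))$ satisfy
\begin{equation}\label{eq:bus}
b_\pm(\gamma^\pm_x(t))=b_\pm(x)-t,\qquad \rho(\gamma_x^\pm(t))\le d(x,c(0)),\qquad t\ge0.
\end{equation}
By \cite[Proposition~3.1]{HI}, the functions $b_\pm$ are of class $C^2$, and $\Hess b_+(c(0))\,w=-J'(0)$, where $J$ is the Jacobi field along $c$ that is bounded on $[0,\infty)$ and has $J(0)=w$. The next lemma is the form in which non-flatness will be used.

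\begin{lemma}\label{lem:line}
Assume that $M$ is not flat and let $\bar p\in M$. There exist a line $c$ with $c(0)=\bar p$, a unit vector $\nu$ orthogonal to $e:=c'(0)$, and $\mu>0$ such that $g:=b_++b_-$ satisfies
\begin{equation}\label{eq:gradg}
\lim_{s\to0}\frac1s\grad g\big(\exp_{\bar p}s(a_1e+a_2\nu)\big)=\mu a_2\nu,\qquad a_1,a_2\in\mathbb R .
\end{equation}
Moreover, if $w^\perp$ denotes the component of $w\in T_{\bar p}M$ orthogonal to $e$, then
\begin{equation}\label{eq:rho}
\rho(\exp_{\bar p}w)\ge\|w^\perp\|,\qquad \lim_{t\downarrow0}\rho(\exp_{\bar p}tw)/t=\|w^\perp\|.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\Hess b_+(\bar p)=0$ for every line $c$ with $c(0)=\bar p$. Let $J$ be a Jacobi field along such a line that is bounded on $[0,\infty)$. Then $J'(0)=0$, and $(\|J\|^2)''\ge2\|J'\|^2$ because the curvature is nonpositive. A bounded convex function on $[0,\infty)$ with zero derivative at $0$ is constant, so $J$ is parallel on $[0,\infty)$. Since $J(0)$ is arbitrary, the Jacobi equation gives $R(\cdot,c')c'=0$ along every ray from $\bar p$. The differential of $\exp_{\bar p}$ is then given by parallel transport, so $\exp_{\bar p}$ is an isometry. This is a contradiction.

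We may therefore choose $c$ with $\Hess b_+(\bar p)\ne0$. As $b_\pm$ are convex, $H:=\Hess g(\bar p)$ is positive semidefinite and nonzero. From $\grad b_\pm(c(t))=\mp c'(t)$ we see that $\grad g$ vanishes along $c$, whence $He=0$. Let $\nu$ be a unit eigenvector of $H$ with eigenvalue $\mu>0$. Then $\nu\perp e$, and \eqref{eq:gradg} follows because $\grad g$ is of class $C^1$.

The inequality in \eqref{eq:rho} holds because $\exp_{\bar p}^{-1}$ is $1$-Lipschitz and maps $c(\mathbb R)$ onto $\mathbb Re$. The limit follows from it and from $\rho(\exp_{\bar p}tw)\le d(\exp_{\bar p}tw,c(t\langle w,e\rangle))=t\|w^\perp\|+o(t)$.
\end{proof}

\section{Lower semicontinuity of the enlargement}\label{sec:enl}

In this section we locate the possible discontinuities of the enlargement and then decide when they occur. To find the exact threshold, we allow the error in the monotonicity inequality to depend on the distance.

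\begin{definition}
A {\rm tolerance} is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to(0,\infty)$. Its {\rm slope} is $\omega_\infty:=\lim_{t\to\infty}\omega(t)/t$. For $X\in\mathcal M(M)$ we set
\[
X^\omega(p):=\{u\in T_pM~:~[u,v]\le\omega(d(p,q)),~q\in M,~v\in X(q)\},\qquad p\in M.
\]
\end{definition}

The constant tolerance $\omega\equiv\epsilon$ has slope zero and gives the $\epsilon$-enlargement $X^\epsilon$ of \cite{BBF16,BBF}. The same formula with $\omega\equiv0$ gives $X^0=X$. An error proportional to the distance has been considered in Banach spaces; see \cite{VV}. By concavity, every tolerance satisfies
\begin{equation}\label{eq:omega}
\omega(t)\ge\omega(0)+\omega_\infty t,\qquad \omega(t+\delta)\le\omega(t)+\omega(\delta)-\omega(0)\le\frac{\omega(\delta)}{\omega(0)}\,\omega(t),\qquad t,\delta\ge0.
\end{equation}

\begin{definition}
A multivalued vector field $Y$ with nonempty values is {\rm lower semicontinuous} at $p$ if, whenever $p^k\to p$ and $u\in Y(p)$, there are $u^k\in Y(p^k)$ with $P_{p^kp}u^k\to u$, that is, with $u^k\to u$ in $TM$.
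\end{definition}

For constant tolerances the next proposition is contained in \cite{BBF16}. It implies that lower semicontinuity of $X^\omega$ is the same as continuity in the Hausdorff distance.

\begin{proposition}\label{prop:basic}
Let $X\in\mathcal M(M)$, let $\omega$ be a tolerance and let $\epsilon\ge0$. Then $X^{\epsilon\omega}$ contains $X$, increases with $\epsilon$, has compact convex values and is bounded on bounded sets. If $\epsilon_k\to\epsilon$, $u^k\in X^{\epsilon_k\omega}(p^k)$ and $u^k\to u\in T_pM$, then $u\in X^{\epsilon\omega}(p)$.
\end{proposition}
\begin{proof}
Let $0\ne u\in X^{\epsilon\omega}(p)$ and $v\in X(\exp_p(u/\|u\|))$. Then \eqref{eq:ray} gives $\|u\|\le\|v\|+\epsilon\omega(1)$, so boundedness follows from the local boundedness of $X$. The other assertions hold because $X$ is monotone and each defining inequality is affine in $u$ and continuous in $(\epsilon,p,u)$.
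\end{proof}

We need two facts about the behavior of a monotone field at infinity.

\begin{lemma}\label{lem:rays}
Let $X\in\mathcal M(M)$ and let $\gamma$ be a ray.
\begin{itemize}
\item[i)] If $\gamma_k$ are rays with $\gamma_k'(0)\to\gamma'(0)$, $t_k\to\infty$ and $v^k\in X(\gamma_k(t_k))$, then
\[
\langle v,\gamma'(t)\rangle\le\liminf_{k\to\infty}\langle v^k,\gamma_k'(t_k)\rangle,\qquad t\ge0,\quad v\in X(\gamma(t)).
\]
\item[ii)] Let $X=\partial f$ and $\omega_\infty=0$. If $f(\gamma(t))-at$ is bounded above on $[0,\infty)$, then $\langle u,\gamma'(0)\rangle\le a$ for all $u\in X^\omega(\gamma(0))$.
\end{itemize}
\end{lemma}
\begin{proof}
For item i), pass to a subsequence along which the lower limit is a limit and some $w^k\in X(\gamma_k(t+1))$ converge to $w\in X(\gamma(t+1))$. By \eqref{eq:ray} and monotonicity, $\langle v,\gamma'(t)\rangle\le\langle w,\gamma'(t+1)\rangle$ and, for large $k$, $\langle w^k,\gamma_k'(t+1)\rangle\le\langle v^k,\gamma_k'(t_k)\rangle$. Letting $k\to\infty$ proves the claim.

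For item ii), take $t>0$ and $v\in\partial f(\gamma(t))$. We have $f(\gamma(s))\ge f(\gamma(t))+(s-t)\langle v,\gamma'(t)\rangle$ for all $s\geq 0$, which forces $\langle v,\gamma'(t)\rangle\le a$. Hence \eqref{eq:ray} gives $\langle u,\gamma'(0)\rangle\le a+\omega(t)/t$, and we let $t\to\infty$.
\end{proof}

The bound in item ii) does not involve $\omega$: a tolerance of slope zero does not relax the constraints that come from infinity. These constraints can flatten $X^\omega(p)$, and we now show that this is the only source of discontinuity. We call a ray $\gamma$ {\it neutral} for $X$ if $\langle v,\gamma'(t)\rangle$ has the same value for all $t\ge0$ and $v\in X(\gamma(t))$.

\begin{theorem}\label{th:int}
Let $X\in\mathcal M(M)$, let $\omega$ be a tolerance and let $p\in M$.
\begin{itemize}
\item[i)] If $X^\omega(p)$ has nonempty interior in $T_pM$, then $X^\omega$ is lower semicontinuous at $p$.
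\item[ii)] The interior of $X^\omega(p)$ is empty if and only if $\omega_\infty=0$ and there are neutral rays $\gamma_1,\dots,\gamma_m$ from $p$, with $m\le n+1$, such that $0\in\conv\{\gamma_1'(0),\dots,\gamma_m'(0)\}$.
\end{itemize}
In particular, $X^\omega$ is lower semicontinuous on $M$ if $\omega_\infty>0$ or if $X$ is strictly monotone.
\end{theorem}
\begin{proof}
We begin with item i). The interior of the convex set $X^\omega(p)$ is dense in it. It is therefore enough to show that, if $u$ is an interior point and $u^k\in T_{p^k}M$ converge to $u$, then $u^k\in X^\omega(p^k)$ for large $k$. Since $X^\omega(p)$ contains a closed ball of some radius $r>0$ about $u$,
\begin{equation}\label{eq:slack}
[u,v]\le\omega(d(p,q))-r\,d(p,q),\qquad q\in M,\quad v\in X(q).
\end{equation}
Suppose that, along a subsequence, there are $v^k\in X(q^k)$ with $[u^k,v^k]>\omega(t_k)$, where $t_k:=d(p^k,q^k)$.

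If $\{t_k\}$ has a bounded subsequence, Proposition~\ref{prop:basic} yields $q\in M$ and $v\in X(q)$ with $[u,v]\ge\omega(d(p,q))$. By \eqref{eq:slack} we have $q=p$, and then $0\ge\omega(0)$, which is false.

Hence $t_k\to\infty$, and we may assume that the rays $\gamma_k$ from $p^k$ through $q^k$ converge to a ray $\gamma$ from $p$. By \eqref{eq:ray} and \eqref{eq:omega}, $\langle v^k,\gamma_k'(t_k)\rangle<\langle u^k,\gamma_k'(0)\rangle-\omega_\infty$. For $v\in X(\gamma(t))$, item i) of Lemma~\ref{lem:rays} and \eqref{eq:slack} now give
\[
\omega_\infty t\le[u,v]\le\omega(t)-rt .
\]
This is impossible for large $t$, and item i) is proved.

We turn to item ii). Fix $u_0$ in the relative interior of $X(p)$. If $\omega_\infty>0$, then \eqref{eq:omega} shows that $X^\omega(p)$ contains the ball of radius $\omega_\infty$ about $u_0$. So assume that $\omega_\infty=0$.

Suppose first that $\sum_i\lambda_i\gamma_i'(0)=0$, where the rays $\gamma_i$ from $p$ are neutral and $\lambda_i>0$. For $u\in X^\omega(p)$, \eqref{eq:ray} gives $\langle u-u_0,\gamma_i'(0)\rangle\le\omega(t)/t$ for all $t>0$. The numbers $\langle u-u_0,\gamma_i'(0)\rangle$ are thus nonpositive. Their weighted sum is zero, so they all vanish, and $X^\omega(p)$ lies in a hyperplane.

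For the converse, write $\gamma_\theta(t)=\exp_pt\theta$. Let $N$ be the set of unit vectors $\theta\in T_pM$ such that
\[
\langle v,\gamma_\theta'(t)\rangle\le\langle u_0,\theta\rangle,\qquad t\ge0,\quad v\in X(\gamma_\theta(t)).
\]
For $\theta\in N$ all these inequalities are equalities. For $t>0$ this follows from monotonicity, and for $t=0$ from the choice of $u_0$. Hence $\gamma_\theta$ is neutral. The set $N$ is compact by item i) of Lemma~\ref{lem:rays}. In view of Carath\'eodory's theorem, it remains to prove that $X^\omega(p)$ has an interior point when $0\notin\conv N$.

In that case there are a unit vector $a$ and $\eta\in(0,1)$ such that the compact set
\[
K:=\{\theta\in T_pM:\|\theta\|=1,~\langle a,\theta\rangle\ge-\eta\}
\]
does not meet $N$. There exist $T,\kappa>0$ with
\begin{equation}\label{eq:unif}
\langle v,\gamma_\theta'(t)\rangle\ge\langle u_0,\theta\rangle+\kappa,\qquad\theta\in K,\quad t\ge T,\quad v\in X(\gamma_\theta(t)),
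\end{equation}
for otherwise item i) of Lemma~\ref{lem:rays} would produce a point of $K\cap N$. Fix $s>0$ with $2s\le\min\{\kappa,\omega(0)/T\}$, and let $u=u_0+sa'$ with $\|a'-a\|\le\eta$. For $v\in X(\gamma_\theta(t))$ we have
\[
[u,v]=[u_0,v]+st\langle a',\theta\rangle .
\]
If $\theta\notin K$, both terms are nonpositive. If $\theta\in K$ and $t\ge T$, the sum is at most $(2s-\kappa)t\le0$ by \eqref{eq:unif}. If $t\le T$, it is at most $2sT\le\omega(0)$. Therefore $X^\omega(p)$ contains the ball of radius $s\eta$ about $u_0+sa$, which proves item ii).

The last assertion follows because a strictly monotone field has no neutral ray.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $\omega$ be a tolerance and let $\bar p\in M$. The following conditions are equivalent:
\begin{itemize}
\item[i)] $X^\omega$ is lower semicontinuous on $M$ for every $X\in\mathcal M(M)$;
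\item[ii)] $(\grad f)^\omega$ is lower semicontinuous at $\bar p$ for every smooth convex $f:M\to\mathbb R$;
\item[iii)] $M$ is flat or $\omega_\infty>0$.
\end{itemize}
In particular, for $\epsilon>0$, the $\epsilon$-enlargement of every $X\in\mathcal M(M)$ is lower semicontinuous if and only if $M$ is flat.
\end{theorem}
\begin{proof}
Clearly i) implies ii). To prove that ii) implies iii), assume that $M$ is not flat and that $\omega_\infty=0$. Take $c$, $\nu$ and $g$ from Lemma~\ref{lem:line}, and put $f:=\rho^2/2$ and $X:=\grad f$. By \eqref{eq:bus}, $f$ is bounded along the rays $\gamma_x^\pm$. Item ii) of Lemma~\ref{lem:rays} gives $\langle u,\grad b_\pm(x)\rangle\ge0$ for $u\in X^\omega(x)$, and so
\[
\langle u,\grad g(x)\rangle\ge0,\qquad x\in M,\quad u\in X^\omega(x).
\]
Let $p^k:=\exp_{\bar p}(\nu/k)$. By \eqref{eq:gradg}, every limit $\bar u$ of vectors $u^k\in X^\omega(p^k)$ satisfies
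\begin{equation}\label{eq:half}
\langle\bar u,\nu\rangle\ge0 .
\end{equation}
Now let $a:=\sqrt{2\omega(0)}$. From \eqref{eq:rho} we obtain
\begin{equation}\label{eq:esub}
\langle-a\nu,\exp_{\bar p}^{-1}q\rangle\le a\rho(q)\le f(q)+\omega(0),\qquad q\in M.
\end{equation}
Convexity gives $\langle\grad f(q),\exp_q^{-1}\bar p\rangle\le-f(q)$. Adding the two inequalities, we find that $-a\nu\in X^\omega(\bar p)$. This vector violates \eqref{eq:half}, so ii) fails.

It remains to prove that iii) implies i). The case $\omega_\infty>0$ is covered by Theorem~\ref{th:int}. For $M=\mathbb R^n$ we adapt the usual argument for constant tolerances; cf.\ \cite{BS,IL}. Let $u\in X^\omega(p)$, $\delta_k:=\|p^k-p\|\to0$ and $s\in(0,1)$. Put $z^k:=p+(p^k-p)/s$, choose $w^k\in X(z^k)$, and set $u^k:=(1-s)u+sw^k$. For $q\in\mathbb R^n$ and $v\in X(q)$, a direct expansion and \eqref{eq:omega} give
\begin{align*}
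[u^k,v]&=(1-s)[u,v]+s[w^k,v]+(1-s)\langle u-w^k,p-p^k\rangle\\
&\le\omega(\|q-p^k\|)-s\omega(0)+\big(\omega(\delta_k)-\omega(0)\big)+\delta_k\|u-w^k\|.
\end{align*}
Hence $u^k\in X^\omega(p^k)$ for large $k$. Since $z^k\to p$, we have $\limsup_k\|u^k-u\|\le Cs$ with $C$ independent of $s$. As $s$ is arbitrary, the distance from $u$ to $X^\omega(p^k)$ tends to zero.
\end{proof}

\begin{remark}
For $\omega\equiv\epsilon$, inequality \eqref{eq:esub} says that $-a\nu\in\partial_\epsilon f(\bar p)$. Adding the defining inequalities shows that $\partial_\epsilon f\subset(\partial f)^\epsilon$, so $\partial_\epsilon f$ is not lower semicontinuous at $\bar p$ either. Thus the continuity theorem of Asplund and Rockafellar \cite{AR} also holds in a Hadamard manifold if and only if the manifold is flat.
\end{remark}

\begin{remark}
Two steps fail in the proof of \cite[Theorem~2.1]{BBF}. The composition $P_{p^kq}P_{\bar pp^k}$ is identified with $P_{\bar pq}$, which neglects holonomy. In addition, the index $k_0$ in inequality (12) of that paper depends on the pair $(q,v)$.
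\end{remark}

\section{The enlargement in hyperbolic space}\label{sec:hyp}

In this section we measure how badly lower semicontinuity can fail in the hyperbolic space $\mathbb H^n$ of curvature $-1$, where $n\ge2$. In $\mathbb R^n$, the only maximal monotone operators with full domain that coincide with their $\epsilon$-enlargements are the affine maps with skew-symmetric linear part; see \cite{BI} and, for extensions, \cite{Svaiter,BBY}. The hyperbolic situation is very different. We first use the half-space model $\mathbb H^n=\{(y,h):y\in\mathbb R^{n-1},~h>0\}$, and we write $a\cdot a'$ and $|a|$ for the Euclidean product and norm.

\begin{theorem}\label{th:nonenl}
Let $A:\mathbb R^{n-1}\rightrightarrows\mathbb R^{n-1}$ be any maximal monotone operator with full domain, and define $X(y,h):=A(y)\times\{0\}$. Then $X\in\mathcal M(\mathbb H^n)$, and $X^\omega=X$ for every tolerance of slope zero. In particular, $X^\epsilon=X$ for all $\epsilon>0$.
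\end{theorem}
\begin{proof}
The distance $d$ between distinct points $p=(y,h)$ and $q=(y',h')$ satisfies $\cosh d=Q/(2hh')$, where $Q:=|y-y'|^2+h^2+h'^2$. Let $u=(a,b)\in T_p\mathbb H^n$ and $v=(a',0)\in T_q\mathbb H^n$. The number $-[u,v]$ is the derivative of $d^2/2$ in the direction $(u,v)$. Differentiating $\log\cosh d$, we get
\begin{equation}\label{eq:uhs}
\frac{\tanh d}{d}\,[u,v]=\frac bh-\frac{2(a-a')\cdot(y-y')+2hb}{Q}.
\end{equation}
Taking $b=0$ shows that $X$ is monotone.

Let $u\in X^\omega(p)$, and fix $y'$ and $a'\in A(y')$. When $h'\to\infty$ or $h'\to0$ we have $d\to\infty$, so the limit of the right-hand side of \eqref{eq:uhs} is nonpositive. Letting $h'\to\infty$ gives $b\le0$. Letting $h'\to0$ with $y'=y$ gives $b\ge0$. Hence $b=0$, and letting $h'\to0$ with arbitrary $y'$ gives $(a-a')\cdot(y-y')\ge0$. By the maximality of $A$, we conclude that $a\in A(y)$. Thus $X\subset X^0\subset X^\omega\subset X$, which proves both assertions.
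\end{proof}

\begin{remark}\label{rem:dense}
Let $\{r_j\}$ enumerate the rationals, and let $A$ be the subdifferential of the convex function $y\mapsto\sum_j2^{-j}(|y_1-r_j|-|r_j|)$. Then $X^\epsilon=X$ is single-valued where $y_1$ is irrational and multivalued elsewhere. It therefore fails to be lower semicontinuous at every point of a dense union of totally geodesic hypersurfaces.
\end{remark}

We now show that the set of discontinuities is never larger than a countable union of hypersurfaces. The key is a weak monotonicity property of $X^\omega$. Its proof adapts the classical extension argument for monotone sets \cite{DF}. For related extension results for vector fields in the hyperbolic plane, see \cite{DGK}.

\begin{lemma}\label{lem:ext}
Let $X\in\mathcal M(\mathbb H^n)$, let $\omega$ be a tolerance, and let $p,p'\in\mathbb H^n$. Put $\delta:=d(p,p')$ and $\kappa:=\exp(\delta)\,\omega(\delta)/\omega(0)$. For each $u\in X^\omega(p)$ there is $u'\in X^{\kappa\omega}(p')$ with $[u,u']\le0$.
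\end{lemma}
\begin{proof}
We use the hyperboloid model, with Lorentz product $(\cdot|\cdot)$. In this model $T_x\mathbb H^n=x^\perp$ and $(x|q)=-\cosh d(x,q)$. For $w\in T_x\mathbb H^n$ and $v\in T_q\mathbb H^n$,
\[
(w|q)+(v|x)=\frac{\sinh d(x,q)}{d(x,q)}\,[w,v].
\]
Let $\psi(t):=\omega(t)\sinh t/t$, with $\psi(0)=\omega(0)$. The logarithmic derivative of $\sinh t/t$ lies in $[0,1]$, so \eqref{eq:omega} implies
\begin{equation}\label{eq:psi}
\psi(d(p,q))\le\kappa\,\psi(d(p',q)),\qquad q\in\mathbb H^n.
\end{equation}
We must find $u'\in T_{p'}\mathbb H^n$ satisfying the linear inequalities
\[
(u'|p)\le-(u|p'),\qquad (u'|q)\le\kappa\,\psi(d(p',q))-(v|p'),\qquad q\in\mathbb H^n,\quad v\in X(q).
\]
Finitely many of them already define a bounded set: take $q=\exp_{p'}(\pm e_j)$ for a basis $\{e_j\}$. By compactness, it suffices to solve the first inequality together with those given by finitely many pairs $(q_i,v_i)$, $i=1,\dots,m$.

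Suppose that this finite system has no solution, and put $(q_0,v_0):=(p,u)$. By Farkas' lemma, there are $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that $\sum_{i\geq 0}\lambda_iq_i=sp'$ for some $s\in\mathbb R$ and
\begin{equation}\label{eq:farkas}
\sum_{i\ge0}\lambda_i(v_i|p')>\kappa\sum_{i\ge1}\lambda_i\psi(d(p',q_i)).
\end{equation}
Taking the product with $p'$ gives $s=\sum_{i\geq 0}\lambda_i\cosh d(p',q_i)>0$. We normalize so that $s=1$, and then $\lambda_0\le1$. Using $(v_i|q_i)=0$, the monotonicity of $X$ and $u\in X^\omega(p)$, we obtain
\[
\sum_{i\ge0}\lambda_i(v_i|p')=\sum_{0\le i<j}\lambda_i\lambda_j\big((v_i|q_j)+(v_j|q_i)\big)\le\lambda_0\sum_{j\ge1}\lambda_j\psi(d(p,q_j)).
\]
In view of \eqref{eq:psi}, this contradicts \eqref{eq:farkas}.
\end{proof}

The next result is an analogue for enlargements of Zaj\'{\i}\v{c}ek's theorem \cite{Zajicek} on the points of multiplicity of a monotone operator, and its last step is the same kind of cone argument.

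\begin{theorem}\label{th:size}
Let $X\in\mathcal M(\mathbb H^n)$ and let $\omega$ be a tolerance. The set of points at which $X^\omega$ is not lower semicontinuous is covered by countably many Lipschitz hypersurfaces. In particular, it has measure zero and Hausdorff dimension at most $n-1$.
\end{theorem}
\begin{proof}
Identify $\mathbb H^n$ with $\mathbb R^n$ by a diffeomorphism, and denote by $\langle\cdot,\cdot\rangle_x$ the hyperbolic metric at $x$. For a Euclidean unit vector $e$ and $r>0$, define
\[
\varphi_e(x):=\max\{\langle u,e\rangle_x:u\in X^\omega(x)\},\qquad C_r(e):=\left\{z:0<|z|<r,~\big|z/|z|-e\big|<r\right\}.
\]
We claim that, given $e$, a closed Euclidean ball $B$ and $\eta>0$, there is $r>0$ such that
\begin{equation}\label{eq:cone}
\varphi_e(x')\ge\varphi_e(x)-\eta,\qquad x,x'\in B,\quad x'-x\in C_r(e).
\end{equation}
Indeed, let $u$ attain the maximum in $\varphi_e(x)$, and take $u'\in X^{\kappa\omega}(x')$ from Lemma~\ref{lem:ext}. As $r\to0$ we have $\kappa\to1$, and $u,u'$ remain bounded, uniformly in $x,x'$. Both $\exp_x^{-1}x'$ and $-\exp_{x'}^{-1}x$ equal $x'-x+O(|x'-x|^2)$. Dividing $[u,u']\le0$ by $|x'-x|$ therefore gives
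\[
\langle u',e\rangle_{x'}\ge\varphi_e(x)-O(r).
\]
For $w\in X(x')$, the vector $\kappa^{-1}u'+(1-\kappa^{-1})w$ belongs to $X^\omega(x')$ and differs from $u'$ by $O(\kappa-1)$. This proves \eqref{eq:cone}.

Fix a countable dense set $E$ of Euclidean unit vectors, and suppose that $X^\omega$ is not lower semicontinuous at $p$. There are $u\in X^\omega(p)$ and $p^k\to p$ such that the covector $\langle u,\cdot\rangle_p$ stays at distance at least some $\zeta>0$ from the convex sets $\{\langle w,\cdot\rangle_{p^k}:w\in X^\omega(p^k)\}$. Separation gives unit vectors $e_k$ with $\varphi_{e_k}(p^k)\le\varphi_{e_k}(p)-\zeta$. The function $\varphi_e(x)$ is Lipschitz in $e$, locally uniformly in $x$. Choosing $e\in E$ close to a cluster point of $\{e_k\}$, we get $\liminf_{x\to p}\varphi_e(x)<\varphi_e(p)$. Consequently $p$ belongs to one of the countably many sets
\[
D:=\Big\{z\in\operatorname{int}B~:~\varphi_e(z)>a+\eta,~\liminf_{x\to z}\varphi_e(x)<a\Big\},
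\]
where $e\in E$, the numbers $a$ and $\eta>0$ are rational, and $B$ is a ball of integer radius about the origin.

Fix such a set $D$ and take $r$ as in \eqref{eq:cone}. Suppose that $z,\tilde z\in D$ and $z-\tilde z\in C_r(e)$. Since $C_r(e)$ is open, we have $\varphi_e(x)\ge\varphi_e(\tilde z)-\eta>a$ for all $x$ near $z$, which contradicts $z\in D$. Thus, in a subset of $D$ of diameter less than $r$, the difference of any two distinct points makes an angle with the line $\mathbb Re$ that is bounded away from zero. Such a subset lies in the graph of a Lipschitz function over $e^\perp$, and $D$ is a finite union of such subsets.
\end{proof}

By Remark~\ref{rem:dense}, the bound $n-1$ is attained.

\section{The extragradient-type algorithm for variational inequality}\label{sec:alg}

In this section we show that the dichotomy of Theorem~\ref{th:main} also governs the algorithm of \cite{BBF}. Given $X$ and $\Omega\subset M$, the problem $\mbox{VIP}(X,\Omega)$ asks for $p^*\in\Omega$ and $u^*\in X(p^*)$ such that
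\[
\langle u^*,\exp_{p^*}^{-1}q\rangle\ge0,\qquad q\in\Omega.
\]
The set of these points $p^*$ is denoted by $S^*(X,\Omega)$. When $X=\partial f$ and $\Omega$ is closed and convex, it is the set of minimizers of $f$ on $\Omega$; see \cite[Theorem~4.1]{BBF16}. The assumptions of \cite{BBF} are the following:
\begin{itemize}
\item[{\bf A1.}] $X$ has domain $M$, and $\Omega$ is a closed convex set;
\item[{\bf A2.}] $X$ is maximal monotone;
\item[{\bf A3.}] $\mbox{VIP}(X,\Omega)$ has a solution;
\item[{\bf A4.}] all half-spaces $\{x\in M:\langle v,\exp_y^{-1}x\rangle\le0\}$, with $y\in M$ and $v\in T_yM$, are convex.
\end{itemize}
Assumption {\bf A4} holds in dimension two and in constant curvature \cite{FLN}. We state the algorithm for an arbitrary tolerance $\omega$, in a form that makes sense without {\bf A4}. For $\omega\equiv1$ and under {\bf A4}, it is exactly the algorithm of \cite{BBF}.

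\medskip
\hrule
\smallskip
\noindent{\bf Extragradient-type algorithm with tolerance $\omega$}
\smallskip
\hrule
\smallskip
\noindent
Fix constants $\epsilon_0>0$, $0<\delta_-<\delta_+<1$, $0<\alpha_-<\alpha_+$ and $0<\beta<1$, and sequences $\alpha_k\in[\alpha_-,\alpha_+]$ and $\beta_k\in[\beta,1]$.\\
{\bf 1.} {\sc Initialization:} Choose $p^0\in\Omega$.\\
{\bf 2.} {\sc Iterative step:} For $k=0,1,\dots$, proceed as follows.
\begin{itemize}
\item[{\bf (a)}] Choose $u^k\in X^{\epsilon_k\omega}(p^k)$ such that $z^k:=P_\Omega(\exp_{p^k}(-\alpha_ku^k))$ and $d_k:=d(p^k,z^k)$ satisfy
\begin{equation}\label{eq:sel}
\langle w,\exp_{p^k}^{-1}z^k\rangle\le-\frac{\delta_+}{\alpha_k}d_k^2,\qquad w\in X^{\epsilon_k\omega}(p^k).
\end{equation}
\item[{\bf (b)}] Stop if $d_k=0$.
\item[{\bf (c)}] Put $\gamma_k(t):=\exp_{p^k}(t\exp_{p^k}^{-1}z^k)$. Let $\lambda_k$ be the largest of the numbers $2^{-i}\beta_k$, $i=0,1,\dots$, for which some $v^k\in X(\gamma_k(\lambda_k))$ satisfies
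\begin{equation}\label{eq:test}
\langle v^k,\gamma_k'(\lambda_k)\rangle\le-\frac{\delta_-}{\alpha_k}d_k^2 .
\end{equation}
Choose such a $v^k$ and put $y^k:=\gamma_k(\lambda_k)$.
\item[{\bf (d)}] Let $q^k$ be a point of $S_k:=\{x\in M:\langle v^k,\exp_{y^k}^{-1}x\rangle\le0\}$ nearest to $p^k$, and set
\[
p^{k+1}:=P_\Omega(q^k),\qquad\epsilon_{k+1}:=\min\{\epsilon_k,d_k^2\}.
\]
\end{itemize}
\hrule
\medskip

The next two lemmas follow \cite{IL,BBF} and do not involve lower semicontinuity. We include their proofs for completeness.

\begin{lemma}\label{lem:well}
Under {\bf A1} and {\bf A2}, every step of the algorithm can be carried out.
\end{lemma}
\begin{proof}
The map $F(u):=-\exp_{p^k}^{-1}P_\Omega(\exp_{p^k}(-\alpha_ku))$ is continuous on the compact convex set $K:=X^{\epsilon_k\omega}(p^k)$. By the Hartman--Stampacchia theorem \cite{HS}, some $u^k\in K$ satisfies $\langle F(u^k),w-u^k\rangle\ge0$ for all $w\in K$. Since $p^k\in\Omega$, inequalities \eqref{eq:cos} and \eqref{eq:proj} with $x=\exp_{p^k}(-\alpha_ku^k)$ give $\alpha_k\langle F(u^k),u^k\rangle\ge d_k^2$. Hence \eqref{eq:sel} holds for this $u^k$.

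Now let $u^k$ be any admissible choice with $d_k>0$. If every trial step in (c) were rejected, letting $i\to\infty$ would give $w\in X(p^k)$ with $\langle w,\exp_{p^k}^{-1}z^k\rangle\ge-\delta_-d_k^2/\alpha_k$. This contradicts \eqref{eq:sel}. Finally, $q^k$ exists because $S_k$ is closed and contains $y^k$.
\end{proof}

\begin{lemma}\label{lem:fejer}
Under {\bf A1}--{\bf A4}, we have $d^2(p^{k+1},p^*)\le d^2(p^k,p^*)-d^2(p^k,q^k)$ for all $p^*\in S^*(X,\Omega)$.
\end{lemma}
\begin{proof}
Since $y^k\in\Omega$, monotonicity gives $\langle v^k,\exp_{y^k}^{-1}p^*\rangle\le-\langle u^*,\exp_{p^*}^{-1}y^k\rangle\le0$. Thus $p^*\in S_k\cap\Omega$, and we apply \eqref{eq:proj} first to $S_k$ and then to $\Omega$.
\end{proof}

We now prove that the discontinuity found in Section~\ref{sec:enl} can trap the iterates.

\begin{theorem}\label{th:fail}
Assume that $M$ is not flat and that $\omega_\infty=0$, and fix the constants of the algorithm. There exist a Lipschitz convex function $f:M\to\mathbb R$, a line $\sigma$ and $r>0$ such that $X:=\partial f$ and $\Omega:=\sigma([-r,1])$ satisfy {\bf A1}--{\bf A3} and the following statements hold:
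\begin{itemize}
\item[i)] $S^*(X,\Omega)$ is a compact subset of $\sigma((0,1])$;
\item[ii)] if $p^0\in\sigma([-r,0))$, then, for all admissible $\alpha_k$, $\beta_k$, $u^k$, $v^k$ and $q^k$, the sequence $\{p^k\}$ is infinite and remains in $\sigma([-r,0))$.
\end{itemize}
Hence $\{p^k\}$ stays at a positive distance from $S^*(X,\Omega)$. If {\bf A4} holds, it converges to a point that is not a solution.
\end{theorem}
\begin{proof}
Take $\bar p$, $c$, $e$, $\nu$ and $g$ as in Lemma~\ref{lem:line}, and define
\[
\tau:=\tfrac35e+\tfrac45\nu,\qquad\sigma(s):=\exp_{\bar p}s\tau,\qquad f:=b_++\kappa\rho .
\]
The number $\kappa\in(0,1)$ will be chosen below.

First, we estimate the enlargement independently of $\kappa$. The function $f$ is $2$-Lipschitz. By \eqref{eq:bus}, both $f(\gamma_x^+(t))+t$ and $f(\gamma_x^-(t))-t$ are bounded above. For $\epsilon>0$ and $u\in X^{\epsilon\omega}(x)$, item ii) of Lemma~\ref{lem:rays} thus gives $\|u\|\le2$, $\langle u,\grad b_+(x)\rangle\ge1$ and $\langle u,\grad b_-(x)\rangle\ge-1$. Therefore
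\[
X^{\epsilon\omega}(x)\subset U(x):=\{u\in T_xM:\|u\|\le2,~\langle u,\grad b_+(x)\rangle\ge1,~\langle u,\grad g(x)\rangle\ge0\}.
\]
Let $s_j<0$ tend to zero and let $u_j\in U(\sigma(s_j))$ converge to $u$. Then $\langle u,e\rangle\le-1$, and $\langle u,\nu\rangle\le0$ by \eqref{eq:gradg}. Hence $\langle u,\tau\rangle\le-3/5$. By compactness, there is $r>0$, independent of $\kappa$, such that
\begin{equation}\label{eq:desc}
\langle u,\sigma'(s)\rangle\le-\tfrac12,\qquad s\in[-r,0),\quad u\in U(\sigma(s)).
\end{equation}
This fixes $\Omega=\sigma([-r,1])$.

Next, we bound $d_k$ from below. Consider the compact set of triples $(s,u,\alpha)$ with
\[
s\in[-r,0],\qquad u\in T_{\sigma(s)}M,\quad\|u\|\le2,\quad\langle u,\sigma'(s)\rangle\le-\tfrac12,\qquad\alpha\in[\alpha_-,\alpha_+].
\]
For such a triple, let $x:=\exp_{\sigma(s)}(-\alpha u)$. The convex function $t\mapsto d^2(x,\sigma(t))/2$ has derivative $\alpha\langle u,\sigma'(s)\rangle<0$ at $s$. Thus $P_\Omega(x)=\sigma(t)$ with $t>s$. By continuity, $t-s\ge\bar d$ for some $\bar d>0$ that depends neither on the triple nor on $\kappa$. We now choose
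\[
0<\eta<\min\{3/5,~\delta_-\bar d/\alpha_+\},\qquad\kappa:=(3-5\eta)/4 .
\]

By \eqref{eq:rho}, the directional derivative of $f$ at $\bar p$ is
\begin{equation}\label{eq:dirder}
f'(\bar p;w)=-\langle e,w\rangle+\kappa\|w^\perp\|.
\end{equation}
In particular, the convex function $f\circ\sigma$ has right derivative $-\eta<0$ at $0$. Its minimizers on $[-r,1]$ therefore form a nonempty compact subset of $(0,1]$, which proves {\bf A3} and item i). Convexity also gives
\begin{equation}\label{eq:beyond}
\langle v,\sigma'(t)\rangle\ge\frac{f(\sigma(t))-f(\bar p)}{t}\ge-\eta,\qquad t>0,\quad v\in X(\sigma(t)).
\end{equation}

We prove item ii) by induction. Let $p^k=\sigma(s_k)$ with $s_k\in[-r,0)$. By \eqref{eq:desc}, we have $z^k=\sigma(s_k+d_k)$ with $d_k\ge\bar d$, so the algorithm does not stop. Write $y^k=\sigma(t_k)$, where $t_k>s_k$. The test \eqref{eq:test} yields
\[
\langle v^k,\sigma'(t_k)\rangle\le-\delta_-d_k/\alpha_k<-\eta ,
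\]
and so $t_k\le0$ by \eqref{eq:beyond}. Since $P_\Omega$ is nonexpansive and $y^k\in S_k$,
\begin{equation}\label{eq:chain}
d(p^k,p^{k+1})\le d(p^k,q^k)\le d(p^k,y^k)\le|s_k|.
\end{equation}
If $t_k<0$, the last inequality is strict. If $t_k=0$, then $v^k\in\partial f(\bar p)$, and \eqref{eq:dirder} shows that $v^k+e$ is orthogonal to $e$ and has norm at most $\kappa<1$. The only multiple of $\tau$ with $e$-component $-1$ is $-e-\frac43\nu$, so $v^k$ is not parallel to $\tau$. Hence there is $w\perp v^k$ with $\langle w,\tau\rangle<0$. The points $\exp_{\bar p}tw$ lie in $S_k$ and, for small $t>0$, are closer to $p^k$ than $\bar p$ is. Thus the middle inequality in \eqref{eq:chain} is strict.

In both cases $d(p^k,p^{k+1})<|s_k|$. As $p^{k+1}\in\Omega$, we conclude that $p^{k+1}\in\sigma([-r,0))$, and item ii) follows. Finally, under {\bf A4}, Lemma~\ref{lem:fejer} and item i) show that $\{s_k\}$ is nondecreasing. It therefore converges to a point of $[-r,0]$.
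\end{proof}

\begin{remark}
The failure does not depend on the presence of a constraint. Let $\omega\equiv1$, $\Omega=\mathbb H^2$ and $0<\eta<\delta_-$. Take the field of Theorem~\ref{th:nonenl} with $A(y)=-1$ for $y<0$, $A(0)=[-1,-\eta]$, and $A(y)=y-\eta$ for $y>0$. The solutions form the line $y=\eta$.

If $p^k$ has negative abscissa, then $u^k=(-1,0)$ is the only choice in step (a). The field $(1,0)$ is Killing, so its product with $\gamma_k'$ is constant. The test \eqref{eq:test} for a vector $(a,0)$ therefore reads $a\le-\delta_-$, and $y^k$ has nonpositive abscissa. The set $S_k$ is the half-plane to the right of the vertical line through $y^k$, so $p^{k+1}$ has the same abscissa as $y^k$. This abscissa is zero for at most finitely many values of $\beta_k\in[\beta,1]$. Avoiding these values at each step gives an infinite sequence that never leaves $\{y<0\}$.
\end{remark}

Once lower semicontinuity is available, the argument of \cite{IL,BBF} goes through. Together with Section~\ref{sec:enl}, it gives the following corrected convergence theorem.

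\begin{theorem}\label{th:conv}
Assume {\bf A1}--{\bf A4}. Suppose that $\omega_\infty>0$, or that $X$ is strictly monotone, or that $M$ is flat. If the algorithm stops at iteration $k$, then
\[
\langle v,\exp_q^{-1}p^k\rangle\le\epsilon_k\,\omega(d(p^k,q)),\qquad q\in\Omega,\quad v\in X(q).
\]
Otherwise $\{p^k\}$ converges to a point of $S^*(X,\Omega)$.
\end{theorem}
\begin{proof}
If $p^k=z^k$, then \eqref{eq:proj} gives $\langle u^k,\exp_{p^k}^{-1}q\rangle\ge0$ for $q\in\Omega$. The first assertion then follows from $u^k\in X^{\epsilon_k\omega}(p^k)$.

Suppose that the sequence is infinite. By Lemma~\ref{lem:fejer}, it is bounded and $d(p^k,q^k)\to0$. By Proposition~\ref{prop:basic}, the sequences $\{u^k\}$, $\{z^k\}$, $\{y^k\}$ and $\{v^k\}$ are bounded as well. Using \eqref{eq:test}, the identity $\exp_{y^k}^{-1}p^k=-\lambda_k\gamma_k'(\lambda_k)$ and $q^k\in S_k$, we obtain
\[
\frac{\delta_-}{\alpha_+}\lambda_kd_k^2\le\langle v^k,\exp_{y^k}^{-1}p^k-\exp_{y^k}^{-1}q^k\rangle\le\|v^k\|\,d(p^k,q^k)\longrightarrow0 .
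\]

Assume that $\inf_kd_k>0$. Then $\bar\epsilon:=\inf_k\epsilon_k>0$ and $\lambda_k\to0$, so the trial step $2\lambda_k$ is rejected for large $k$. Choose $\xi^k\in X(\gamma_k(2\lambda_k))$. Pass to a subsequence along which $p^k\to\bar p$, $z^k\to\bar z\ne\bar p$, $\alpha_k\to\bar\alpha$ and $\xi^k\to\xi\in X(\bar p)$. The rejection gives
\[
\langle\xi,\exp_{\bar p}^{-1}\bar z\rangle\ge-\frac{\delta_-}{\bar\alpha}d^2(\bar p,\bar z).
\]
By Theorems~\ref{th:int} and \ref{th:main}, $X^{\bar\epsilon\omega}$ is lower semicontinuous. Hence $\xi$ is a limit of vectors $w^k\in X^{\bar\epsilon\omega}(p^k)\subset X^{\epsilon_k\omega}(p^k)$, and \eqref{eq:sel} gives $\langle\xi,\exp_{\bar p}^{-1}\bar z\rangle\le-\delta_+d^2(\bar p,\bar z)/\bar\alpha$. This contradicts $\delta_-<\delta_+$.

Therefore $\inf_kd_k=0$ and $\epsilon_k\to0$. Along a subsequence we have $d_k\to0$, $p^k\to\bar p$, $\alpha_k\to\bar\alpha$ and $u^k\to\bar u$. Then $\bar u\in X(\bar p)$ by Proposition~\ref{prop:basic}, and $\bar p=P_\Omega(\exp_{\bar p}(-\bar\alpha\bar u))$. By \eqref{eq:proj}, $\bar p$ is a solution. Lemma~\ref{lem:fejer} with $p^*=\bar p$ shows that the whole sequence converges to $\bar p$.
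\end{proof}

Theorems~\ref{th:fail} and \ref{th:conv} combine into a characterization.

\begin{corollary}\label{cor:alg}
Let $M$ satisfy {\bf A4}, and fix $\omega$ and the constants of the algorithm. All infinite sequences generated from data satisfying {\bf A1}--{\bf A3} converge to solutions if and only if $M$ is flat or $\omega_\infty>0$.
\end{corollary}

\section{Conclusions}\label{sec:con}

A constant tolerance leaves unchanged the constraints that a monotone field imposes from infinity. Theorem~\ref{th:main} shows that any curvature at all allows these constraints to break the continuity of the enlargement. Theorem~\ref{th:fail} shows that the extragradient-type algorithm itself breaks down as a result. By Corollary~\ref{cor:alg}, replacing $\epsilon$ with $\epsilon(1+d(p,q))$ in the definition of the enlargement repairs the method under {\bf A4}, and no tolerance of sublinear growth does so in a non-flat manifold. The proximal method of \cite{BBF16} does not use lower semicontinuity and is not affected by our examples.

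The proof of Theorem~\ref{th:size} depends on the linear structure of the hyperboloid model. We do not know whether $X^\epsilon$ is continuous almost everywhere in an arbitrary Hadamard manifold.

\end{document}
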